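# Lower Bounds for Incrementally Closing Octagons and Larger Templates

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chawdhary, Robbins and King showed that when one constraint is added to a closed octagon over $n$ variables, a fixed formula restores closure with $O(n^2)$ min operations. We determine how far this can be improved for a single update that is given only the closed system and the new constraint.

For straight-line programs without subtraction, the optimal numbers of mins and of additions are both $4n^2\pm O(n)$ for closure, and both $6n^2\pm O(n)$ for strong and tight closure. The min count for closure remains optimal when subtraction is allowed. With branching, the optimal number of comparisons is $2n^2+\Theta(n\log n)$ for all three problems.

No larger finite two-variable template over the rationals admits such a formula. For each of them, one exact update computes a min-plus matrix product. Subtraction-free straight-line programs then need $\Omega(n^{\max(3,r+1)})$ operations, where $r$ is the multiplicative rank of the slopes of the template, and $n^{O(r)}$ operations suffice.

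## 1 Introduction

The designer of an abstract domain trades expressiveness against cost, and usually knows only the cost of the best algorithm found so far. Lower bounds show whether a domain operation deserves further tuning, and whether a slightly richer domain could be had at the same price. This paper addresses both questions for the incremental closure of octagons.

An octagon [15] is a conjunction of constraints $\pm x_i\pm x_j\le c$, stored as a difference bound matrix (DBM). Analysers keep the DBM closed, so that implied bounds are explicit, and must close it again whenever a constraint is added. Chawdhary, Robbins and King [5] observed that a shortest path uses the new constraint at most twice, so each new entry is a minimum of five sums of old entries. They assess their algorithms by counting binary mins. Closure takes $16n^2$, which code hoisting reduces to $8n^2+4n$, and strong closure takes $20n^2-4n$.

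A DBM has about $2n^2$ independent entries, so an explicit update has quadratic cost in the worst case. Two questions remain. The first is how many operations each entry needs, given that intermediate results can be shared between entries. The second is whether a quadratic formula survives when further constraints, such as $x_i-2x_j\le c$, are admitted. We find that any additional slope destroys it, and that the straight-line cost then depends on the multiplicative relations between the slopes.

### 1.1 Contributions

All bounds are worst-case bounds for one update, with no auxiliary data carried over from earlier updates.

- We prove that subtraction-free straight-line programs need $4n^2-O(n)$ mins for closure and $6n^2-O(n)$ for strong or tight closure, and as many additions. The algorithms of [5], hoisted and run on half the matrix, meet these bounds up to $O(n)$. The bound of $4n^2-O(n)$ mins persists when arbitrary linear operations are free (Section 4).
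- We give a branching algorithm that uses $2n^2+O(n\log n)$ comparisons, and prove that $2n^2+2n\log_2n-O(n)$ are necessary (Section 5).
- For every finite two-variable template over $\mathbb Q$ that adds a slope to octagons, we reduce min-plus product to one exact update. Subtraction-free straight-line programs need $\Omega(n^3)$ mins, and $\Omega(n^{r+1})$ additions for a single entry, where $r$ is the rank of the template. With integer coefficients bounded by a constant $B\ge2$, the rank is the number of primes up to $B$ (Section 6).

Section 2 reviews earlier work, Section 3 sets up the models, and Section 7 concludes. Proofs are collected in the appendix, apart from that of Lemma 6.2, which explains why the rank matters and is given in place.

## 2 Related Work

Miné [15] introduced octagons and strong closure. Bagnara, Hill and Zaffanella [2] showed that one strengthening pass suffices, preceded by one tightening pass over the integers. Incremental algorithms appear in [5, 15, 18]. We know of no earlier lower bound on the operation count of one update beyond the size of its output. Conditional lower bounds for shortest paths under sequences of insertions appear in [17].

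Logahedra [11] extend octagons with coefficients that are powers of two. Howe, King and Simon [12] give an incremental closure for arbitrary two-variable inequalities. Their representation can store a derived inequality of any slope, whereas our constructions exploit the inequalities that a fixed template cannot store. The composition of two-variable inequalities along paths goes back to Nelson [16] and Shostak [19], and Proposition 6.1 is a variant of Nelson's elimination method.

Kerr [14] proved that min-plus product needs cubically many operations over min and $+$. We use the parse-tree method of Jerrum and Snir [13] and the device of stopping at a node of intermediate degree, as in Valiant [20]. Closure also needs multiplication by constants, which these classical results do not cover. Hertrich and Stargalla [10] recently extended the decomposition method to tropical circuits with scalar gates, which are essentially our subtraction-free programs. Related bounds use extension complexity [9] and the indecomposability of simplices [3]. Lemma 3.4 is a counting form of that indecomposability, similar in spirit to Bondarenko's clique bound [4].

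Our branching algorithm uses Fredman's idea of sorting differences [7]. Min-plus product on polynomially bounded integers now has a truly subcubic algorithm [1], so we do not infer a cubic time bound for general algorithms from our reduction. Our operation counts rest on no unproved hypothesis.

## 3 Preliminaries

### 3.1 Octagons and their Closures

Put $x'_{2i}=x_i$ and $x'_{2i+1}=-x_i$, and let $\bar\imath$ be the index with $x'_{\bar\imath}=-x'_i$. The entry $m_{i,j}$ of a $2n\times2n$ DBM bounds $x'_i-x'_j$. All our DBMs are coherent, that is, $m_{i,j}=m_{\bar\jmath,\bar\imath}$. The entries $m_{i,\bar\imath}$ are called *key entries*. A DBM is

- *closed* if $m_{i,i}=0$ and $m_{i,j}\le m_{i,k}+m_{k,j}$ for all $i,j,k$;
- *strongly closed* if, in addition, $m_{i,j}\le(m_{i,\bar\imath}+m_{\bar\jmath,j})/2$;
- *tightly closed* if, in addition, it is integral and its key entries are even.

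Suppose $x'_a-x'_b\le d$ is added to a closed DBM and the result is satisfiable. By [5, Section 4], $2d+m_{\bar a,a}+m_{b,\bar b}\ge0$, and the new closure is

$$
m'_{i,j}=\min\left(\begin{array}{l}
m_{i,j},\quad m_{i,a}+d+m_{b,j},\quad m_{i,\bar b}+d+m_{\bar a,j},\\
m_{i,\bar b}+2d+m_{\bar a,a}+m_{b,j},\quad m_{i,a}+2d+m_{b,\bar b}+m_{\bar a,j}
\end{array}\right).\tag{1}
$$

The strong closure has entries $\min(m'_{i,\bar\jmath},U_i+U_j)$, where $U_i=m'_{i,\bar\imath}/2$. When there is an integer solution, the tight closure is given by the same expression with $U_i=\lfloor m'_{i,\bar\imath}/2\rfloor$ [2; 5, Sections 5 and 6].

Incremental *closure*, *strong closure* and *tight closure* are the three problems of computing these matrices from $d$ and a DBM that is closed in the corresponding sense. An algorithm need only be correct when the augmented system is satisfiable.

### 3.2 Models of Computation

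**Definition 3.1.** A *program* is a sequence of nodes, some designated as outputs. Each node is an input, a constant, or one of $\min(f,g)$, $f+g$, $\lambda f$ and $\lfloor f\rfloor$, where $f,g$ are earlier nodes and $\lambda$ is a fixed real. The program is *subtraction-free* if every $\lambda$ is positive.

**Definition 3.2.** A *branching algorithm* is a finite binary tree. Its internal vertices are arbitrary two-way tests on the input, and its leaves are programs without min nodes. Its cost is its depth, so a min counts as one test.

Both may depend on $n$ and on the left-hand side of the new constraint. With loops unrolled and satisfiability checks omitted, the incremental algorithms of [5] are subtraction-free programs. Such programs handle $\infty$ in the usual way. Which nodes are infinite depends only on which inputs are, so once that is fixed the infinite nodes can be deleted.

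Two routine simplifications will be used; compare [8] for the first.

**Lemma 3.1 (Scaling).** Suppose $y$ is finite and a program maps $My$ to $My'$ for arbitrarily large $M$. Then the program obtained by deleting floors and replacing constants by $0$ maps $y$ to $y'$.

**Lemma 3.2 (Localisation).** Suppose the inputs of a floor-free program are affine functions of $z$, and fix a point $z^0$. Replace each min whose arguments differ at $z^0$ by its smaller argument, each input by its linear part, and each constant by $0$. Then node $g$ computes $\lim_{\varepsilon\downarrow0}(g(z^0+\varepsilon z)-g(z^0))/\varepsilon$.

### 3.3 Traces

Consider a subtraction-free program without floors, whose constants are $0$ and whose inputs are $0$ or positive multiples of coordinates of $z$. A node or coordinate *feeds* $g$ if a directed path leads from it to $g$. Suppose a node $F$ computes $\min_{\ell\in\Pi}\ell(z)$ for all real $z$, where $\Pi$ is a polytope of linear forms.

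For each vertex $\ell$ of $\Pi$, fix a point at which $\ell$ is the unique minimiser. Let each min node *select* an argument that attains its value at that point. Replacing every min by its selected argument turns each node $g$ into a linear form $g^\ell$ with non-negative coefficients. We say that $\ell$ *reaches* $g$ if $g$ still feeds $F$ after this replacement.

**Lemma 3.3 (Exchange).** We have $F^\ell=\ell$. Suppose $\ell$ reaches $g$. Then every coordinate that occurs in $g^\ell$ occurs in $\ell$. Moreover, $\ell+\mu(g^{\ell'}-g^\ell)\in\Pi$ for every vertex $\ell'$ and all sufficiently small $\mu>0$.

**Lemma 3.4 (Simplices).** Suppose $\Pi$ is a simplex with $k$ vertices.

1. If $\ell\ne\ell'$ both reach $g$, then $g^{\ell'}-g^\ell$ is a multiple of $\ell'-\ell$.
2. At least $k-1$ min nodes $g$ are reached by a pair for which this multiple is non-zero.

## 4 Incremental Closure without Branching

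### 4.1 A Factored Update

The authors of [5] note that hoisting extends to strong and tight closure, and that half the matrix suffices. Carrying out both refinements gives the upper bound that we shall match. Put

$$
P_i=\min(m_{i,a},\ m_{i,\bar b}+d+m_{\bar a,a}),\qquad
Q_i=d+\min(m_{i,\bar b},\ m_{i,a}+d+m_{b,\bar b}).
$$

**Proposition 4.1.** Suppose the augmented system is satisfiable. Then

$$m'_{i,\bar\jmath}=\min(m_{i,\bar\jmath},\ P_i+Q_j,\ Q_i+P_j).$$

Hence closure has a subtraction-free program with at most $4n^2+O(n)$ mins and as many additions. For strong and tight closure, $6n^2+O(n)$ of each suffice.

### 4.2 A Hard Family of Octagons

A program may exploit the fact that its input is closed. We therefore need closed DBMs whose entries can be varied almost independently. They are obtained by making all off-diagonal entries so similar that the triangle inequalities are slack.

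Let $n\ge4$, and let $a$ and $b$ belong to different variables. Let $I$ consist of the $2n-4$ indices of the other variables. Let $E$ be the set of pairs $\{i,j\}\subseteq I$ belonging to different variables, and put

$$N=|E|=2(n-2)(n-3).$$

The parameter $z$ has coordinates $p_i,q_i,u_i$ for $i\in I$ and $e_{ij}$ for $\{i,j\}\in E$. Put $d=-2$ and

$$
\begin{aligned}
m_{i,a}=m_{\bar a,\bar\imath}&=6+p_i, & m_{i,\bar\imath}&=10+2u_i,\\
m_{i,\bar b}=m_{b,\bar\imath}&=6+q_i, & m_{i,\bar\jmath}=m_{j,\bar\imath}&=10+e_{ij}.
\end{aligned}
$$

The diagonal is $0$, the four remaining key entries are $10$, and all other entries are $6$. Let $Z$ be the cone on which $e_{ij}\le u_i+u_j$ for all $\{i,j\}\in E$.

**Lemma 4.1.** Suppose $z\in Z$ and $\|z\|_\infty\le1/4$. Then $m$ is strongly closed and the augmented system is satisfiable. For $\{i,j\}\in E$, entry $(i,\bar\jmath)$ becomes $10+C_{ij}$ under closure and $10+S_{ij}$ under strong closure, where

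$$
C_{ij}=\min(e_{ij},\,p_i+q_j,\,q_i+p_j),\qquad
S_{ij}=\min(C_{ij},\,v_i+v_j),\qquad
v_i=\min\Big(u_i,\frac{p_i+q_i}2\Big).
$$

### 4.3 Optimality

**Theorem 4.1 (Optimality without subtraction).** Suppose $n\ge4$ and the new constraint has two variables. Then every subtraction-free program for closure has at least $2N$ mins and $2N$ additions. Every subtraction-free program for strong or tight closure has at least $3N$ mins and $3N$ additions.

The proof shows that each pair in $E$ owns nodes that no other pair can use. Subtraction invalidates this reasoning, since unwanted terms can then be cancelled. Nevertheless, two separate rank arguments each account for $N$ mins.

**Theorem 4.2 (Optimality with subtraction).** Under the same assumptions, every program for any of the three problems has at least $2N$ mins.

Since $\max(f,g)=-\min(-f,-g)$, this also covers programs that use max or absolute value, each counted as one min.

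## 5 Incremental Closure with Branching

Strong closure takes the least of an old entry and three candidates. Branching allows the best candidate to be identified before any of them is computed. Put $l_i=U_i-Q_i$ and $h_i=P_i-U_i$. Then $l_i\le h_i$, because $2U_i\le P_i+Q_i$, and

$$
\min(P_i+Q_j,\ Q_i+P_j,\ U_i+U_j)=U_i+U_j+\min(h_i-l_j,\ h_j-l_i,\ 0).\tag{2}
$$

Thus strengthening gives the best candidate when the intervals $[l_i,h_i]$ and $[l_j,h_j]$ meet. Otherwise their order decides. This leads to the following sweep, in which coherent entries share a cell.

```
function SweepClose(m, x'_a − x'_b ≤ d)
    compute P_i, Q_i, U_i, l_i, h_i for all i
    m[i, bar(i)] ← 2·U_i for all i
    sort the 4n endpoints, left before right on ties
    Open ← ∅;  Ended ← ∅
    for each endpoint in order
        if it is h_j then move j from Open to Ended
        if it is l_j then
            for i in Ended:  m[i, bar(j)] ← min(m[i, bar(j)], P_i + Q_j)
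            for i in Open:   m[i, bar(j)] ← min(m[i, bar(j)], U_i + U_j)
            add j to Open
    return m
```

For plain closure it suffices to sort the numbers $P_i-Q_i$, and to use the candidate $P_i+Q_j$ whenever $i$ precedes or equals $j$.

**Theorem 5.1 (Correctness and cost of the sweep).** These algorithms are correct, run in $O(n^2)$ steps, and use at most $2n^2+O(n)$ additions and subtractions. They make at most $2n^2+2n\log_2n+O(n)$ comparisons of bounds for closure, and at most $2n^2+4n\log_2n+O(n)$ for strong or tight closure.

The cost of sorting is unavoidable, and it comes on top of one comparison per entry.

**Theorem 5.2 (Optimality with branching).** Suppose the new constraint has two variables. Then every branching algorithm for any of the three problems has cost at least $2n^2+2n\log_2n-O(n)$.

## 6 Incremental Closure beyond Octagons

### 6.1 Templates and Networks

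**Definition 6.1.** A *template* $T$ is a finite set of pairs of non-zero rationals that includes the four pairs $(\pm1,\pm1)$. Its *forms* are $\pm x_i$ and $\alpha x_i+\beta x_j$ for $i\ne j$ and $(\alpha,\beta)\in T$. Its *slopes* are the numbers $|\alpha/\beta|$ and $|\beta/\alpha|$. Its *rank* is the rank of the multiplicative group generated by its slopes.

A *$T$-system* assigns a bound in $\mathbb Q\cup\{\infty\}$ to each form. It is *canonical* if it is satisfiable over $\mathbb Q$ and each bound is the supremum of its form. *Incremental $T$-closure* takes a canonical system and one further bound, and returns the canonical system of their conjunction.

Rank $0$ gives octagons, for which the canonical systems correspond to the strongly closed DBMs [15]. Adding finitely many slopes that are powers of two gives rank $1$. From now on $T$ is fixed, with rank $r\ge1$ and largest slope $\rho$. Implied constants may depend on $T$.

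A *network* is an acyclic directed graph on variables. An arc $u\to w$ with *gain* $\gamma>0$ and *cost* $c$ stands for $u-\gamma w\le c$. A path has gain $\gamma_1\gamma_2\cdots$ and cost $c_1+\gamma_1c_2+\gamma_1\gamma_2c_3+\cdots$.

**Lemma 6.1.** Every network is satisfiable. A non-zero form in at most two variables is bounded above only if it is a positive multiple of some $u-\gamma w$ with $\gamma>0$. The supremum of $u-\gamma w$ is the least value of $\sum_P\theta_P\operatorname{cost}(P)$ over convex weights $\theta$ on the paths from $u$ to $w$ with $\sum_P\theta_P\operatorname{gain}(P)=\gamma$. It is $\infty$ if no such weights exist.

An *amplifier* is a path of three zero-cost arcs with gains $1,\gamma,1$, where $\gamma$ is a slope and the two inner variables occur nowhere else. Negating inner variables where necessary turns the middle arc into a positive multiple of a $T$-constraint, and keeps the outer arcs octagonal. Hence any network built from amplifiers and unit-gain arcs is a $T$-system up to these sign changes, which do not affect slopes.

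A *chain* is a sequence of amplifiers in series. Since $r\ge1$, we can fix a chain of gain $\Lambda>\rho$.

### 6.2 Hiding a Matrix Product

**Example.** Let $T$ extend octagons by $x_i-2x_j\le c$. A system may entail $s\le4(t+c)$ while every $T$-form in $s$ and $t$ is unbounded. Its canonical form then need not record $c$ anywhere. Once $s\le0$ is imposed, however, $s-t\le\frac34s+c\le c$, and the update must find $c$.

Quadratically many numbers can be hidden like this and then exposed by one constraint. Write $(A\star B)_{ij}=\min_k(A_{ik}+B_{kj})$.

**Theorem 6.1 (Hardness of every larger template).** Suppose $T$ has rank $r\ge1$. For rational $L\times L$ matrices $A,B$ there is a canonical $T$-system over $O(L)$ variables with the following properties.

1. Each bound is $\infty$, $0$, or a positive multiple of one entry of $A$ or $B$, in a pattern that does not depend on $A$ or $B$.
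2. After one unary constraint is added, every entry of $A\star B$ is a bound of the canonical system.

Consequently, every subtraction-free program for this update has $\Omega(n^3)$ mins.

The system can be written down in $O(L^2)$ steps. A quadratic algorithm of any kind for incremental $T$-closure would therefore give quadratic algorithms for min-plus and Boolean matrix product.

### 6.3 The Rank and the Exponent

**Theorem 6.2 (Growth with the rank).** Suppose $T$ has rank $r\ge1$. Then every subtraction-free program for incremental $T$-closure, with a difference constraint as the new constraint, has $\Omega(n^{r+1})$ additions. This holds even if only one suitably chosen output bound is required.

The construction is as follows. Choose multiplicatively independent slopes $\lambda_1,\dots,\lambda_r>1$. The network has $k=4r^3$ *stages*, which are given *types* $1,\dots,r$ cyclically. Stage $v$, of type $s$, leads from $x_{v-1}$ to $x_v$ and has two parts:

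- a *ladder* of $L$ amplifiers of gain $\lambda_s$, passing through $y_{v,L},\dots,y_{v,1},y_{v,0}=x_v$;
- for each $j\in[L]=\{1,\dots,L\}$, a *branch* from $x_{v-1}$ to $y_{v,j}$, formed by a unit-gain arc of cost $c_{v,j}$ followed by a private chain of gain $\Lambda$.

Route $j$ through stage $v$ has cost $c_{v,j}$ and gain $\gamma_{v,j}=\Lambda\lambda_s^j$. The paths from $x_0$ to $x_k$ correspond to vectors $\pi\in[L]^k$. Writing $\Gamma_v(\pi)=\gamma_{1,\pi_1}\cdots\gamma_{v,\pi_v}$, path $\pi$ has gain $\Gamma_k(\pi)$ and cost

$$\ell_\pi=\sum_{v=1}^k\Gamma_{v-1}(\pi)\,c_{v,\pi_v}.$$

Let $\sigma_s(\pi)$ be the sum of $\pi_v$ over the stages of type $s$. By pigeonhole, all $r$ of these sums are constant on some set $J$ of at least $k^{-r}L^{k-r}$ paths. These paths share a gain $G$. Complete the network with a disjoint chain of gain $1/G$ from $w$ to $w'$. In all there are $O(L)$ variables.

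The new constraint is $x_k-w\le0$. By Lemma 6.1, the new bound on $x_0-w'$ is $F(c)=\min_{\ell\in\Pi}\ell(c)$, where

$$
\Pi=\Big\{\sum_\pi\theta_\pi\ell_\pi\ :\ \theta\text{ convex weights},\ \sum_\pi\theta_\pi\Gamma_k(\pi)=G\Big\}.
$$

For $\pi\in J$ the form $\ell_\pi$ is a vertex of $\Pi$. Indeed, when the costs on $\pi$ are $0$ and the others are $1$, it vanishes and every other member of $\Pi$ is positive.

Consider a program for $F$ of the kind in Section 3.3, and abbreviate the vertex $\ell_\pi$ to $\pi$. If $\pi\in J$ reaches $g$, let $W(g,\pi)$ be the set of stages that occur in $g^\pi$. The next lemma shows that a node can serve only a bounded number of gains. It relies on the following result.

**Unit equation theorem** (Evertse, Schlickewei and Schmidt [6, Theorem 1.1]). Suppose $H$ is a subgroup of $\mathbb Q_{>0}$ of rank $r$, and $a_1,\dots,a_s$ are non-zero reals. Then the number of $\xi\in H^s$ with $\sum_i a_i\xi_i=1$ and no vanishing non-empty subsum is bounded in terms of $r$ and $s$ alone.

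**Lemma 6.2 (Pinning).** For each node $g$ there is a set $X_g$, of size bounded in terms of $r$ alone, with the following property. Whenever $\pi\in J$ reaches $g$, the set $W(g,\pi)$ is a union of intervals $(u,u']$ of stages with $\Gamma_{u'}(\pi)/\Gamma_u(\pi)\in X_g$.

*Proof.* Let $\partial$ be the linear map that sends $c_{v,j}$ to $x_{v-1}-\gamma_{v,j}x_v$. Telescoping gives $\partial\ell_\pi=x_0-\Gamma_k(\pi)x_k$, so $\partial$ is constant on $\Pi$. By Lemma 3.3, $\partial g^\pi$ is therefore the same for all $\pi\in J$ that reach $g$. Write it as $\sum_{u=0}^kb_ux_u$.

Fix such a $\pi$. By Lemma 3.3, $g^\pi=\sum_v\eta_vc_{v,\pi_v}$ for some coefficients $\eta_v$. Put $\eta_{k+1}=0$. Then $b_0=\eta_1$ and $b_u=\eta_{u+1}-\gamma_{u,\pi_u}\eta_u$ for $u\ge1$, so

$$\sum_{u<v}\frac{b_u}{\Gamma_u}=\frac{\eta_v}{\Gamma_{v-1}}\qquad(1\le v\le k+1).\tag{3}$$

Let $(v,v']$ be a maximal run of consecutive stages in $W(g,\pi)$. By (3), the terms $b_u/\Gamma_u$ with $v\le u\le v'$ sum to zero. Partition the indices of the non-zero terms into minimal classes with zero sum. A class with least element $u$ and greatest element $u'$ gives an interval $(u,u']$ inside the run.

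These intervals cover the run. For if a stage $t$ of the run were in none of them, each class would lie wholly below $t$ or wholly at or above $t$. Then (3) would give $\eta_t=0$, a contradiction.

A class $D$ with greatest element $u'$ satisfies

$$\sum_{t\in D\setminus\{u'\}}\Big(-\frac{b_t}{b_{u'}}\Big)\frac{\Gamma_{u'}}{\Gamma_t}=1,$$

and by minimality no non-empty subsum vanishes. The coefficients depend only on $g$ and $D$, and the ratios $\Gamma_{u'}/\Gamma_t$ lie in the group generated by the slopes. There are at most $2^{k+1}$ sets $D$, and each equation has boundedly many such solutions. Let $X_g$ consist of all their coordinates. ∎

The appendix uses this lemma to show that each path in $J$ needs an addition that serves only an $O(L^{-r-1})$ fraction of $J$. Linear growth of the exponent in $r$ is the correct order:

**Proposition 6.1.** Suppose $T$ has rank $r\ge1$. Then a subtraction-free program of size $n^{O(r)}$ computes the canonical form of any satisfiable $T$-system.

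## 7 Concluding Discussion

Among subtraction-free straight-line programs, the formulae of [5] are optimal in mins and additions up to $O(n)$, once they are hoisted and restricted to half the matrix. Branching reduces the leading term of the comparison count by a factor of two for closure and three for strong and tight closure, and by no more. These are operation counts, and we have not measured running times.

The formulae cannot be extended to any larger two-variable template. An update for such a template must give up exactness, keep more information, or pay for a min-plus product. The growth in Theorem 6.2 is specific to its model, since linear programming computes each bound in polynomial time with an exponent independent of $T$.

Two gaps remain. With subtraction, the leading constant of the straight-line min count for strong and tight closure is only shown to lie between $4$ and $6$. For templates of rank $r$, the exponent is determined only up to a constant factor.

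## A Proof Appendix

### A.1 Proofs for the Preliminaries

**Proof of Lemma 3.1.** By induction, corresponding nodes of the two programs differ by an amount bounded independently of the input. The new program is positively homogeneous. Divide by $M$ and let $M\to\infty$. ∎

**Proof of Lemma 3.2.** One-sided derivatives commute with sums and scalings. They commute with a min whose arguments agree at $z^0$. Any other min equals its smaller argument near $z^0$. ∎

**Proof of Lemma 3.3.** By monotonicity, $g\le g^\ell$ everywhere, with equality at the point chosen for $\ell$. By hyperplane separation, a linear form that is everywhere at least $F$ belongs to $\Pi$. Thus $F^\ell\in\Pi$, and $F^\ell=\ell$ by uniqueness of the minimiser.

Suppose $\ell$ reaches $g$, and let $\mu_0>0$ be the product of the scalars on a selected path from $g$ to $F$. Induction along the path shows that $\ell-\mu_0g^\ell$ has non-negative coefficients, which gives the claim about coordinates. Since $f-f^\ell\le0$ for every node $f$, the same induction gives $F-\ell\le\mu_0(g-g^\ell)$. For $0<\mu\le\mu_0$ it follows that

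$$F\le\ell+\mu(g-g^\ell)\le\ell+\mu(g^{\ell'}-g^\ell).$$

Hence the last form belongs to $\Pi$. ∎

**Proof of Lemma 3.4.** Put $\delta=g^{\ell'}-g^\ell$. For small $\mu>0$, both $\ell+\mu\delta$ and $\ell'-\mu\delta$ lie in $\Pi$. Their midpoint lies on the edge $[\ell,\ell']$, which is a face, so both lie on that edge. This proves part 1.

If three vertices reach $g$, the three cyclic differences of their forms at $g$ sum to zero. Affine independence then forces the three multiples in part 1 to be equal. Hence the forms at $g$ of the vertices that reach $g$ are either all equal or pairwise distinct.

For a set $V$ of vertices, call $g$ *split* if two members of $V$ reach it with different forms. If $|V|\ge2$ then $F$ is split. The earliest split node $g$ is not an input, constant, sum or scaling, so it is a min. If three members of $V$ reached $g$, two would select the same argument, which would be an earlier split node. So exactly two members reach $g$.

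Delete one of them from $V$. Then $g$ is never split again. Starting from all $k$ vertices, this process finds $k-1$ distinct min nodes as required. ∎

### A.2 Proofs for Closure without Branching

**Proof of Proposition 4.1.** By coherence, $m_{b,\bar\jmath}=m_{j,\bar b}$ and $m_{\bar a,\bar\jmath}=m_{j,a}$. Expanding $P_i+Q_j$ and $Q_i+P_j$ therefore yields the four sums in (1) for entry $(i,\bar\jmath)$, together with two further sums. Each further sum exceeds one of the four by $2d+m_{\bar a,a}+m_{b,\bar b}\ge0$, so it is redundant.

The vectors $P,Q,U$ and the key entries cost $O(n)$ operations, and the diagonal is $0$. Each of the remaining $2n(n-1)$ unordered pairs costs two mins and two additions, plus one of each for $U_i+U_j$. ∎

**Proof of Lemma 4.1.** All off-diagonal entries lie in $[5.75,10.5]$, and $2\cdot5.75>10.5$, so $m$ is closed. For the entries $10+e_{ij}$, the strong closure condition is $e_{ij}\le u_i+u_j$. The other non-key entries are at most $6.25$, and the key entries are at least $9.5$. So $m$ is strongly closed.

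The point with $x'_a=-1$, $x'_b=1$ and all other variables $0$ satisfies the augmented system. For $\{i,j\}\in E$, and for $i=j\in I$, the last two sums in (1) at $(i,\bar\jmath)$ are at least $17.5$. The other three terms give $10+C_{ij}$ and $10+2v_i$ respectively. Strengthening then gives $10+S_{ij}$. ∎

**Removing floors.** Let $z$ be a rational point as in Lemma 4.1. There are arbitrarily large integers $M$ for which $Mm$ and $Md$ are even and integral. The scaled input is valid for all three problems, and tightening has no effect on its closure. By Lemma 3.1 we may assume that a program is floor-free and outputs $10+C_{ij}$ for closure, or $10+S_{ij}$ for the other two problems. By continuity it does so at every real $z$ allowed by Lemma 4.1.

**Proof of Theorem 4.1.** Localise at $z=0$. The output $F_{ij}$ now equals $C_{ij}$, or $S_{ij}$, throughout $Z$.

*Ownership.* Let $Y_{ij}=\{e_{ij},p_i,q_i,u_i,p_j,q_j,u_j\}$. Set these coordinates to $0$, the other $e$-coordinates to $-2$, and all remaining coordinates to $-1$. This point lies in $Z$. Every node is non-positive there, and every node fed by a coordinate outside $Y_{ij}$ is negative. Since $F_{ij}=0$ at this point, only coordinates in $Y_{ij}$ feed $F_{ij}$.

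Say that $\{i,j\}$ *owns* a node that feeds $F_{ij}$ and is fed either by $e_{ij}$, or by both a coordinate with subscript $i$ and one with subscript $j$. By the previous paragraph, no node has two owners.

*Mins.* Any values on $Y_{ij}$ with $e_{ij}\le u_i+u_j$ extend to a point of $Z$. Localise again at a point where $u_j=1$ and the rest of $Y_{ij}$ is $0$. Near that point $e_{ij}<u_i+u_j$ and $v_j=(p_j+q_j)/2$. The term $(p_i+q_i+p_j+q_j)/2$ is redundant, being the average of $p_i+q_j$ and $q_i+p_j$. So $S_{ij}$ becomes, for all real arguments, the minimum of

$$e_{ij},\qquad p_i+q_j,\qquad q_i+p_j,\qquad u_i+(p_j+q_j)/2,$$

and $C_{ij}$ is the minimum of the first three.

These forms are linearly independent. The difference of any two involves $e_{ij}$ or both subscripts. Lemma 3.4 therefore gives three min nodes owned by $\{i,j\}$, or two in the case of closure. Localisation only removes connections, so these nodes were also owned before the second localisation.

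*Additions.* Let $\ell$ be one of these forms other than $e_{ij}$, and let $y_\ell$ be its unique coordinate with subscript $i$. Take the earliest node $g$ reached by $\ell$ for which $g^\ell$ involves both subscripts. This node is owned by $\{i,j\}$. It must be an addition $f+h$ in which, say, $f^\ell$ is a positive multiple of $y_\ell$ and $h^\ell$ involves only subscript $j$.

Suppose another such form $\ell'$ gives the same node. Then $f^{\ell'}$ is a multiple of $y_{\ell'}$ or involves only subscript $j$. So $f^{\ell'}-f^\ell$ is non-zero, and it omits either subscript $j$ or the coordinate $y_{\ell'}$. But $\ell'-\ell$ involves both, contradicting Lemma 3.4(1).

Each pair therefore owns three additions, or two for closure. Summing over $E$ completes the proof. ∎

**Proof of Theorem 4.2.** Fix every $u_i=1/4$. For $(e,p,q)$ near $0$, Lemma 4.1 applies and $S_{ij}=C_{ij}$. Localising gives a program that computes all $C_{ij}$ for all real $(e,p,q)$.

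Call $f-h$ the *gap* of the node $\min(f,h)=(f+h-|f-h|)/2$. Every gap is a linear form in the inputs plus a linear combination of the absolute values of earlier gaps. Every output is a linear form plus a linear combination of absolute values of gaps.

Restrict first to $p=q=0$, where the outputs are $\min(e_{ij},0)$. The gaps are piecewise linear. So there is a point $e^*$ with positive coordinates near which every gap is linear, and is either nowhere zero or identically zero. Let $s_1$ and $s_0$ count the gaps of these two kinds.

*We have $s_1\ge N$.* Otherwise there is a direction $\delta\ne0$ along which every gap is constant near $e^*$. Every gap is then constant on the whole line $e^*+\tau\delta$. Indeed, if the earlier gaps are constant on the line, the next gap is affine in $\tau$, and it is constant near $\tau=0$. So all outputs are affine on the line. This is false for $\min(e^*_{ij}+\tau\delta_{ij},0)$ when $\delta_{ij}\ne0$.

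*We have $s_0\ge N$.* Fix $e=e^*$ and let $(p,q)$ vary near $0$. The $s_1$ non-zero gaps keep their signs, so each of their mins can be replaced by one argument. Modulo affine functions, the outputs then lie in the span of the absolute values of the other $s_0$ gaps. But, with $t_i=p_i-q_i$, the outputs are

$$\min(p_i+q_j,\ q_i+p_j)=\tfrac12(p_i+q_i+p_j+q_j)-\tfrac12|t_i-t_j|.$$

These $N$ functions are non-differentiable on distinct hyperplanes through $0$. They are therefore linearly independent modulo affine functions.

The program thus has $s_0+s_1\ge2N$ mins. ∎

### A.3 Proofs for Closure with Branching

**Proof of Theorem 5.1.** Each pair of distinct indices is treated once, at the later of its two left endpoints, say $l_j$. If $i$ has ended, then $h_i-l_j\le0\le h_j-l_i$, so (2) equals $P_i+Q_j$. If $i$ is open, both differences are non-negative, so (2) equals $U_i+U_j$. For plain closure, $P_i-Q_i\le P_j-Q_j$ is equivalent to $P_i+Q_j\le Q_i+P_j$. Correctness follows from Proposition 4.1.

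Infinite values of $P_i,Q_i,U_i$ are replaced by a formal number $\omega$ that exceeds every rational, and $U_i$ is then reset to $\min(U_i,(P_i+Q_i)/2)$. A candidate with a positive coefficient of $\omega$ is read as $\infty$. The reset changes no reading, and readings commute with sums and mins of these values. So the argument above still applies.

Each pair costs one addition and one comparison, and the preparation costs $O(n)$. Mergesort uses at most $s\lceil\log_2s\rceil$ comparisons on $s$ numbers, where $s=2n$ or $s=4n$. ∎

**Proof of Theorem 5.2.** Fix every $u_i=1/4$ and keep $(e,p,q)$ near $0$, so that the outputs indexed by $E$ are $10+C_{ij}$. Choose an order of the even indices in $I$ and an order of the odd indices. Choose also a set $D\subseteq E$ that contains the $2(n-3)$ pairs consecutive in these orders.

Take $p,q$ such that the numbers $t_i=p_i-q_i$ are distinct and respect both orders. Put $e_{ij}$ slightly above $\min(p_i+q_j,q_i+p_j)$ for pairs in $D$, and slightly below it for the others. Near this point the outputs form an affine map. That map determines $D$, and the sign of $t_i-t_j$ for each pair in $D$, and hence both orders. We obtain

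$$((n-2)!)^2\,2^{N-2(n-3)}$$

different affine maps, each valid on an open set.

Deleting floors and zeroing constants turns each leaf into an affine map of $(e,p,q)$. At a rational point, infinitely many of the even integral scalings of the input arrive at the same leaf. By Lemma 3.1, the map of that leaf is correct at the point. Finitely many proper affine subspaces cannot cover the rational points of an open set. So each of the maps counted above is the map of some leaf.

The depth is at least the binary logarithm of their number, which is $2n^2+2n\log_2n-O(n)$. ∎

### A.4 Proofs for Closure beyond Octagons

**Proof of Lemma 6.1.** A solution is obtained by assigning values in reverse topological order. By linear programming duality, the supremum of a form is the least cost of a non-negative combination of arcs whose left-hand sides sum to that form.

In the graph of the arcs used, each source receives a positive coefficient and each sink a negative one. For a non-zero form in at most two variables there is thus exactly one source $u$ and one sink $w$, and the coefficients cancel at every other vertex. Repeatedly subtracting the largest possible multiple of a path from $u$ to $w$ preserves this cancellation and removes an arc. The combination is therefore a non-negative sum of path inequalities $u-\operatorname{gain}(P)\,w\le\operatorname{cost}(P)$.

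Conversely, every such sum is a non-negative combination of arcs. Comparing the coefficients of $u$ and $w$ gives the stated conditions on $\theta$. ∎

**Proof of Theorem 6.1.** Take variables $h$, $s_i$ and $t_j$ for $i,j\in[L]$. For each $k\in[L]$ take a chain of gain $\Lambda$ from $y_k$ to $y'_k$. Add the unit-gain arcs

$$s_i-y_k\le\Lambda A_{ik},\qquad y'_k-t_j\le B_{kj},\qquad s_i-h\le0.$$

All paths from $s_i$ to $t_j$ have gain $\Lambda$, which is not a slope. By Lemma 6.1, no $T$-form in $s_i$ and $t_j$ is bounded. Every other path is the only path between its ends, and its cost is $0$ or a positive multiple of one matrix entry. Lemma 6.1 now gives property 1.

Add $h\le0$, and put $c=(A\star B)_{ij}$. Then $s_i\le0$ and $s_i\le\Lambda(t_j+c)$, so

$$s_i-t_j\le(1-1/\Lambda)s_i+c\le c.$$

For equality, take $h=s_i=0$, $t_j=-c$ and $y'_k=B_{kj}-c$, with every chain tight. Make the other $t$-variables sufficiently large and the other $s$-variables sufficiently negative. This proves property 2.

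A subtraction-free program for the update thus computes $A\star B$. By Lemma 3.1 and continuity, it can be put in the form of Section 3.3. Set row $i$ of $A$ and column $j$ of $B$ to $0$, and all other entries to $-1$. As in the proof of Theorem 4.1, this shows that only that row and column feed output $(i,j)$.

The $L$ forms $A_{ik}+B_{kj}$ are linearly independent. Lemma 3.4 gives $L-1$ mins that feed this output and are fed by both row $i$ and column $j$. They feed no other entry of the product. Hence there are at least $L^2(L-1)$ mins. Padding with unconstrained variables gives $\Omega(n^3)$ for all large $n$. ∎

**Proof of Theorem 6.2.** *The old canonical system.* By Lemma 6.1, a $T$-form is bounded only if its variables are joined by a path of gain at most $\rho$. Within the stages every arc has gain at least $1$, so such a path contains no complete branch. It therefore contains at most one arc of cost $c_{v,j}$. It is also the only path between its ends, since two paths that separate and meet again each contain a complete branch. In the separate chain, paths are unique and cost $0$.

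Every old bound is thus $\infty$, $0$, or a positive multiple of one $c_{v,j}$, in a fixed pattern. By Lemma 3.1 and continuity, a program for the update yields a program for $F$ of the form in Section 3.3, with no more additions.

*Assigning an addition to each path.* For $\pi\in J$, let $g$ be the earliest node reached by $\pi$ with $|W(g,\pi)|\ge2r^2$. It exists because $|W(F,\pi)|=k$. Inputs involve at most one stage, so $g$ is an addition $f+h$.

Omit $\pi$ from the notation. Then $W(g)=W(f)\cup W(h)$, and both $W(f)$ and $W(h)$ have fewer than $2r^2$ elements. In particular $|W(g)|<4r^2$. Name the arguments so that $|W(f)|\ge r^2$, and choose a stage $t\in W(h)\setminus W(f)$.

*Equations satisfied by the path.* For an interval of stages and a type $s$ occurring in it, call the sum of $\pi_v$ over its stages of type $s$ a *partial sum*. Since the $\lambda_s$ are multiplicatively independent, the interval and its gain determine all its partial sums.

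From the intervals that Lemma 6.2 provides for $f$, we choose $r$ partial sums with disjoint supports.

- If $W(f)$ contains every type, choose one partial sum of each type.
- Otherwise every run of $W(f)$ has fewer than $r$ stages. There are then at least $r$ runs, and we choose one partial sum from each of $r$ different runs.

From the intervals for $h$, choose one further partial sum that involves stage $t$. As $t\notin W(f)$, these $r+1$ linear functions of $\pi$ are independent. All of them are supported in $W(g)$.

Each type has $4r^2>|W(g)|$ stages. So each $\sigma_s$ involves a stage that occurs in none of the partial sums and in no other $\sigma_{s'}$. The partial sums together with $\sigma_1,\dots,\sigma_r$ are therefore $2r+1$ independent linear functions.

*Counting.* Fix the node $g$. There are $O(1)$ ways to name its arguments and to choose the intervals and types. By Lemma 6.2, each chosen partial sum has $O(1)$ possible values. The $\sigma_s$ are constant on $J$. A system of $2r+1$ independent linear equations has at most $L^{k-2r-1}$ solutions in $[L]^k$.

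So $g$ is assigned to $O(L^{k-2r-1})$ paths. Since $|J|\ge k^{-r}L^{k-r}$, there are $\Omega(L^{r+1})$ additions. Take $L=\Theta(n)$ and pad with unconstrained variables. ∎

**Proof of Proposition 6.1.** Let $\Phi$ consist of the forms $\pm x_i$ and $\pm x_i\pm\gamma x_j$, where $i\ne j$ and $\gamma$ is a product of at most $n$ slopes. The slopes generate a free abelian group of rank $r$, so $|\Phi|=O(n^{r+2})$.

The program keeps a bound for each member of $\Phi$, initially the least applicable rescaled input bound, or $\infty$. It performs $n$ rounds. Each round considers every pair of members in which some variable has opposite signs, and takes the positive combination that cancels this variable. The combined bound is used to lower the bound of any member of $\Phi$ of which the result is a positive multiple.

For each $T$-form $\varphi$, the program then considers all ways of writing $\varphi$ as a positive combination of at most six linearly independent members of $\Phi$. It outputs the least resulting bound. Its size is $O(n|\Phi|^2+n^2|\Phi|^6)=n^{O(r)}$, and every bound it computes is valid.

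Suppose $\varphi$ has a finite supremum. A basic optimal dual solution writes $\varphi$ as a positive combination of at most $n$ input constraints with linearly independent left-hand sides. Whenever a variable outside $\varphi$ occurs in exactly two of the constraints, it cancels between them, and we replace the two by their weighted sum. This preserves independence and the total cost.

Each new left-hand side is non-zero and has at most two variables. If it has two, their ratio is a product of at most $n$ slopes. So it is a positive multiple of a member of $\Phi$. Fewer than $n$ replacements occur, so the rounds find bounds at least as good as those obtained here.

When no replacement is possible, suppose $s$ constraints remain, on $\nu$ variables. Every variable outside $\varphi$ that occurs at all occurs at least three times, and independence gives $s\le\nu$. Hence $3(\nu-2)\le2s\le2\nu$, so $s\le6$. The final step therefore finds the supremum of $\varphi$. ∎
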